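# A short proof of the mixture law for noise peaks in tandem mass spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scoring a peptide against a tandem mass spectrum requires a model for the noise peaks that fall near its predicted fragments. McKennan, Sang and Shi derived one from a normalized Poisson process. Their theorem says that the mass error of such a peak is approximately a mixture of a uniform density and the signal error density. It also says that the chance of a match is approximately a continuous function of mass that does not involve intensity. We give a short proof of the six results that make up this theorem. The Mecke equation yields the mixture and its continuity, and one change of measure makes different mass windows independent. The argument also improves the rate for crowded windows from $N^{-1/3}$ to $N^{-1/2}$ and removes an error term from both averaging results.

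**Keywords:** Contiguity; Mass spectrometry; Mecke equation; Normalized random measure; Poisson process; Size bias

## 1 Introduction

A peak observed near a predicted fragment mass is evidence for a peptide only if noise is unlikely to have put it there. Earlier likelihoods spread noise uniformly over the mass axis [1, 2]. McKennan, Sang and Shi [3] allow noise to come also from unmodeled fragments, whose masses form a Poisson process. Their main theorem [3, Theorem 4.1] describes the resulting noise near a predicted mass. Its precise content is four theorems and two corollaries in their supplement.

The difficulty is that fragment probabilities are divided by a random total weight $D$, which couples all parts of the spectrum. The proof in [3], the only one we know, meets this in several ways. It obtains continuity by splitting the process over four regions, and treats crowded windows by stochastic equicontinuity. For averages over $K$ windows it expands a product into $2^K$ terms, replaces $D$ by its mean in each term using exponential tail bounds, and repeats the analysis for covariances.

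We replace these steps with three observations.

(a) After one use of the Mecke equation, $D$ enters only through $\psi(t)=\mathrm E(t+D)^{-1}$. Since $\log\psi$ is 1-Lipschitz in $\log t$, the mixture and its continuity follow together.

(b) One can replace $D$ by its mean once, in the likelihood. The windows are then exactly independent, and one second moment bound transfers conclusions back.

(c) A single maximal inequality gives uniformity in the mass error, both for crowded windows and for averages.

The tools are classical. Palm calculus [4] is standard for normalized random measures; see James, Lijoi and Prünster [5]. Lemma S1.1 adapts the bounded size bias method of Ghosh and Goldstein [6], iterated as in Arratia and Baxendale [7]. The transfer in (b) is Le Cam's contiguity [8, Chapter 6], and Lemma S1.2 is a familiar type of bound for monotone processes [9, Section 2.11]. The easy case of an isolated fragment is handled as in [3]. We use no result of [3].

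Section 2 sets out the model. Section 3 states the theorem and matches it to the original, and Section 4 discusses its scope. Complete proofs are in the Supplement.

## 2 Noise peaks and their generating model

### 2.1 Assumptions

Fix $0<a<m_*<b$ and $\alpha\in(0,1]$. A positive function is *log-Hölder* if its logarithm is $\alpha$-Hölder.

Let the mass tolerance be $\omega$ parts per million, and put $\eta=10^{-6}\omega\le 1/2$. We record an error of $r$ ppm as $s=r/\omega\in[-1,1]$, so our error densities are $\omega$ times those of [3]. At log-intensity $y$, the signal error density $\kappa_y$ is a mixture of two fixed centered normal densities truncated to $[-1,1]$. Only the mixing weight depends on $y$.

The following are Assumptions S4.1 and S4.2 of [3].

***Assumption 1.*** *The set $\mathcal X_0\subset[a,m_*)$ is fixed and finite, and $\mathcal X$ is a Poisson process on $[m_*,b]$ with log-Hölder intensity $\lambda$. Each of finitely many spectra $g$ has a cutoff $A_g$ and the fragment set $\mathcal X_g=\mathcal X_0\cup\{x\in\mathcal X:x\le A_g\}$.*

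***Assumption 2.*** *The background density $B$ on $[a-1,b+1]$ and the weight $p$ on $[a,b]$ are log-Hölder, and $\max p=1$. Put $D_g=\sum_{x\in\mathcal X_g}p(x)$ and $\tilde p_g=p/D_g$. Given $\mathcal X_g$ and $y$, a noise m/z value $M_g$ has density*
$$\pi_0\alpha_gB+(1-\pi_0)\Gamma_g\qquad\text{on }[a-1,A_g].$$
*Here $\pi_0\in[0,1]$, the constant $\alpha_g$ normalizes $B$ on this interval, and $\Gamma_g$ is the density of $X(1+\eta S)$ for independent $X\sim\tilde p_g$ and $S\sim\kappa_y$.*

Conditioning on $m\in\mathcal X_g$ has its usual Palm meaning: if $m\ge m_*$, the point $m$ is adjoined to the process. We write $\mathrm P_m,\mathrm E_m$ for this law and $\mathrm E$ for unconditional expectation. Let $E_g=\mathrm ED_g$.

### 2.2 Noise near a predicted mass

With $\rho=(1+\eta)/(1-\eta)$, define
$$F_m=[m(1-\eta),m(1+\eta)],\qquad G_m=\Big[\frac m{1+\eta},\frac m{1-\eta}\Big],\qquad H_m=[m/\rho,m\rho].$$
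A peak matches $m$ if it lies in $F_m$, which has length $L_m=2\eta m$. Only fragments in $H_m$ can produce such a peak. We always take $F_m\subset[a-1,A_g]$. Call $m$ *isolated* if $H_m\cap\mathcal X_g=\{m\}$, and *interior* if $H_m\subset[m_*,\min(A_g,b)]$.

For $s\in[-1,1]$, let $f_m(s)$ be the density of $(M_g/m-1)/\eta$ given $\mathcal X_g$ and $y$. The match probability and the error density of a matched peak are
$$\ell_m=\int_{-1}^1f_m(s)\,ds,\qquad d_m=f_m/\ell_m .$$
These are $\lambda^{(\mathrm m)}_{\mathrm{noi},g}$ and $d^{(\mathrm m)}_{\mathrm{noi},g}$ in [3]. When the other fragments are unobserved, they become $\mathrm E_m\ell_m$ and $\mathrm E_mf_m/\mathrm E_m\ell_m$.

For interior $m$, put
$$N_m=1+\int_{F_m}\lambda,\qquad \tilde N_m=\frac{L_m}{|G_m|}\,\#\big(G_m\cap\mathcal X_g\setminus\{m\}\big),$$
and put $\tilde N_m=0$ for $m\in\mathcal X_0$. The contributions of the background, of $m$ itself and of its neighbors are
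$$\beta(m)=\pi_0\alpha_gB(m)L_m,\qquad \hat w(m)=(1-\pi_0)\tilde p_g(m),$$
$$w(m)=\mathrm E_m\hat w(m),\qquad v(m)=\mathrm E_m\{\tilde N_m\hat w(m)\}.$$
Finally, let
$$\Lambda=\beta+v+w,\qquad \tilde\pi=\frac{\beta+v}{\Lambda},\qquad \hat\pi=\frac{\beta}{\beta+\hat w},\qquad h_t=\frac t2+(1-t)\kappa_y .$$
Thus $h_t$ is the mixture with uniform weight $t$, and $\tilde\pi$ is the weight $\tilde\pi_g$ of [3].

## 3 The noise theorem

### 3.1 Statement

Write $\|\cdot\|$ for the supremum over $s\in[-1,1]$. Constants, including the tail bounds implicit in $O_P$, depend only on $a,b,\alpha$, the Hölder constants, the two components of $\kappa_y$, and $c$ below. In particular they do not depend on $\eta,g,y,m,K$ or the size of $\lambda$.

***Theorem 3.1.*** *Let Assumptions 1 and 2 hold, and put $\varepsilon=L_m^\alpha$.*

*(i) If $m$ is isolated, then*
$$\ell_m=\beta(m)\{1+O(\varepsilon)\}+\hat w(m),\qquad \|d_m-h_{\hat\pi(m)}\|=O(\varepsilon).$$

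*(ii) If $m$ is interior, or is an almost surely isolated point of $\mathcal X_0$, then*
$$\mathrm E_m\ell_m=\Lambda(m)\{1+O(\varepsilon)\},\qquad \|\mathrm E_mf_m/\mathrm E_m\ell_m-h_{\tilde\pi(m)}\|=O(\varepsilon).$$

*(iii) On $\mathcal X_0$, and on the interior masses, each of $\beta,\hat w,w,v,\Lambda,\hat\pi,1-\hat\pi,\tilde\pi,1-\tilde\pi$ is log-Hölder or identically zero. Hence the logits of the weights are Hölder when finite. On the interior masses, $N_m$ is log-Hölder and $1-\tilde\pi(m)=O(1/N_m)$.*

*(iv) Under $\mathrm P_m$, simultaneously for all $y$ and all $g$ for which $m$ is interior,*
$$\|d_m-\tfrac12\|=O_P(\varepsilon+N_m^{-1/2}),$$
$$\ell_m=\beta(m)\{1+O(\varepsilon)\}+\hat w(m)N_m\{1+O(\varepsilon)+O_P(N_m^{-1/2})\}.$$

*Now let $m_1<\dots<m_K$ be interior, with $K^2\le cE_g$. Let $\mathrm P_{\mathbf m}$ be the law with all $K$ points adjoined. Put $\varepsilon=L_{m_K}^\alpha$, $\bar m=K^{-1}\sum_km_k$ and $\bar\pi=K^{-1}\sum_k\tilde\pi(m_k)$.*

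*(v) Suppose the $G_{m_k}$ are disjoint. Under $\mathrm P_{\mathbf m}$, simultaneously for all $y$ and all $g$ meeting these hypotheses,*
$$K^{-1}\sum_k\ell_{m_k}=\Lambda(\bar m)\{1+O(|m_K-m_1|^\alpha)\}\{1+O_P(K^{-1/2})\}.$$

*(vi) Suppose the $H_{m_k}$ are disjoint. Draw $K$ noise peaks of log-intensity $y$, independently given $\mathcal X_g$. Let $Q$ be $\mathrm P_{\mathbf m}$ conditioned on the $k$th peak lying in $F_{m_k}$ for every $k$. Under $Q$,*
$$\Big\|K^{-1}\sum_kd_{m_k}-h_{\bar\pi}\Big\|=O_P(K^{-1/2}+\varepsilon).$$
*Moreover, $|\log\bar\pi-\log\tilde\pi(\bar m)|=O(|m_K-m_1|^\alpha)$.*

None of $\beta,\hat w,\Lambda,N_m$ involves $y$. The approximations to the match probability are therefore continuous in mass and free of intensity.

### 3.2 Correspondence with the original statements

| Component of [3, Theorem 4.1] | Part above | Gain |
|---|---|---|
| Theorem S4.1 (small masses) | (i)–(iii) | |
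| Theorem S4.2 (moderate masses) | (ii), (iii) | |
| Theorem S4.3 (large masses) | (iv) | $N_m^{-1/2}$ replaces $N_m^{-1/3}$ |
| Theorem S4.4 (match probability) | (i)–(iv) | |
| Corollaries S4.1 and S4.3 (averages) | (vi) and (v) | larger $K$; no term $E_g^{-\gamma/2+\delta}$ |

***Remark 3.1.*** The corollaries in [3] assume that $E_g$ is large, $\mathrm{Var}(D_g)^{1/2}/E_g\le c_1E_g^{-\gamma}$, and $K\le c_3E_g^\delta$ with $\delta<\gamma/2$. Since $\mathrm{Var}(D_g)\ge(\min p)(E_g-\#\mathcal X_0)$, these give $K^2=O(E_g^\gamma)=O(E_g^{1/2})$. Our condition $K^2\le cE_g$ is therefore weaker.

***Remark 3.2.*** We have made explicit the window conditions used in the proofs of [3]. Those proofs treat small masses as isolated and ignore the ends of the mass range. They also redefine $G_m$ as our $H_m$ and treat the $K$ window sums in (vi) as independent. For fixed distinct masses inside the range, all these conditions hold once $\eta$ is small.

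Some such conditions are necessary. If $\pi_0=0$, a second fragment strictly inside $H_m$ makes the formula for $\ell_m$ in (i) false. If the cutoff bisects $F_m$, then $d_m$ vanishes on half the window.

***Remark 3.3.*** The law $Q$ is not printed in the statement of [3, Corollary S4.1], but it is the law under which that corollary is proved. It depends on $(g,y)$, so uniformity in these variables means a common tail bound. The supremum over the mass error is inside the probability.

***Remark 3.4.*** Theorem S4.1 of [3] is printed with the weight $\tilde\pi$ for the density $d_m$, while its proof produces $\hat\pi$. Parts (i) and (ii) pair each weight with its own density. The printed version follows if the constant may depend on the model and the realization, since both weights are then $O(L_m)$, or both equal 1. It cannot hold with a deterministic constant when $0<\pi_0<1$, because $\hat\pi\to1$ as $D_g\to\infty$.

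## 4 Discussion

The proof shows where the mixture comes from. The known fragment contributes $\kappa_y$, and each unknown neighbor contributes a shifted copy whose average over positions is flat. It also explains the weight in (vi). Observing a match biases a window by $\ell_m$, which cancels the denominator of $d_m=f_m/\ell_m$.

Normality plays no role. The argument applies to mixtures of finitely many fixed densities of bounded variation on $[-1,1]$, including asymmetric ones. We have not revisited the false discovery rate results of [3] or the empirical fit of the model.

---

# Supplementary material

## S1 Two lemmas

Let $\xi$ be a Poisson process with integrable intensity $\lambda$. A *Poisson sum* is a variable $T=t+\sum_{x\in\xi}u(x)$, with $t\ge0$ and $u\ge0$ bounded. It has mean $t+\int u\lambda$ and variance $\int u^2\lambda$, so $\mathrm{Var}\,T\le\mathrm ET$ when $u\le1$. For measurable $\Phi\ge0$, the Mecke equation [4, Theorem 4.1] gives
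$$\mathrm E\{T\Phi(\xi)\}=t\,\mathrm E\Phi(\xi)+\int u(x)\,\mathrm E\Phi(\xi\cup\{x\})\,\lambda(x)\,dx.\tag{S1.1}$$
In words, reweighting the law of $\xi$ by $T/\mathrm ET$ adds at most one independent point.

Below, $\|\cdot\|_j$ is the $L^j$ norm of a random variable, and $C$ is a constant that may change between appearances.

***Lemma S1.1.*** *Let $T$ be a Poisson sum with $t>0$, $u\le1$ and mean $\mu$. For every integer $j\ge1$,*
$$\|\mu/T\|_j\le1+\frac{2j}{\mu}\Big(1+\frac{2j}t\Big).$$

*Proof.* For nonincreasing $\varphi\ge0$, (S1.1) gives $\mathrm E\{T\varphi(T)\}\ge\mu\,\mathrm E\varphi(T+1)$. Taking $\varphi(z)=1/\{z(z+1)\cdots(z+i)\}$ shows that $\mathrm E\prod_{l=1}^i\{\mu/(T+l)\}$ is nonincreasing in $i\ge0$, hence at most 1. So $Z=\mu/(T+2j)$ has $\|Z\|_{2j}\le1$. Now apply Minkowski's inequality to the identity
$$\frac\mu T=Z+\frac{2j}\mu\Big(1+\frac{2j}T\Big)Z^2.\qquad\square$$

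For a function $Z$ on $[-1,1]$, let $V(Z)$ be $\|Z\|$ plus its total variation.

***Lemma S1.2.*** *For independent random functions $Z_1,\dots,Z_n$ with $\mathrm EV(Z_k)^2<\infty$,*
$$\mathrm E\Big\|\sum_k(Z_k-\mathrm EZ_k)\Big\|\le8\Big\{\sum_k\mathrm EV(Z_k)^2\Big\}^{1/2}.$$

*Proof.* Put $V_k=V(Z_k)$. Each $Z_k$ is a difference of two nondecreasing functions with values in $[0,V_k]$. It suffices to treat such functions with the constant 4.

Take independent random signs $\sigma_k$ and uniform variables $U_k$ on $[0,1]$. Note that $Z_k(s)$ is the mean over $U_k$ of $V_k\mathbf 1\{Z_k(s)>U_kV_k\}$. Symmetrization and Jensen's inequality bound the left side by
$$2\,\mathrm E\Big\|\sum_k\sigma_kZ_k\Big\|\le2\,\mathrm E\sup_s\Big|\sum_k\sigma_kV_k\mathbf 1\{Z_k(s)>U_kV_k\}\Big|.$$
Condition on everything except the signs. The set of indices present in the last sum grows with $s$, so these sums are partial sums in one fixed ordering. Doob's $L^2$ inequality bounds their expected maximum by $2(\sum_kV_k^2)^{1/2}$. Take expectations and use Jensen's inequality. $\square$

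## S2 Proof of Theorem 3.1

### S2.1 One window

For nonnegative quantities, write $z\approx z'$ if $e^{-C\varepsilon}z'\le z\le e^{C\varepsilon}z'$. Since $\varepsilon\le b^\alpha$, this implies $z=z'\{1+O(\varepsilon)\}$. Bounds on ratios are preserved by sums, products, quotients and averages. These operations therefore preserve both $\approx$ and uniform log-Hölder continuity. Also $|H_m|\le3L_m$ and $\eta\le L_m/(2a)=O(\varepsilon)$.

By Assumption 2,
$$f_m(s)=\pi_0\alpha_g\eta m\,B(m+\eta ms)+\hat w(m)W_m(s),\qquad W_m=\sum_{x\in\mathcal X_g}\phi_x,\tag{S2.1}$$
where
$$\phi_x(s)=\frac{p(x)}{p(m)}\,\frac mx\,\kappa_y\Big(\frac{m(1+\eta s)-x}{\eta x}\Big).$$
The first term of $f_m$ is $\approx\beta(m)/2$. We have $\phi_m=\kappa_y$, $\phi_x=0$ for $x\notin H_m$, and $V(\phi_x)\le C$. For interior $m$, the substitution $x=m(1+\eta s)/(1+\eta z)$ gives
$$\int\phi_x(s)\,dx\approx\eta m\int_{-1}^1\frac{\kappa_y(z)}{1+\eta z}\,dz\approx\frac{L_m}2\qquad\text{for all }s\in[-1,1].\tag{S2.2}$$

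*Proof of (i).* Here $W_m=\kappa_y$. Integrating (S2.1) gives the formula for $\ell_m$. Dividing gives $d_m\approx h_{\hat\pi(m)}$, and the functions $h_t$ are uniformly bounded. $\square$

*Proof of (ii).* By integrating and dividing again, it suffices to show that
$$\mathrm E_mf_m\approx\frac{\beta(m)+v(m)}2+w(m)\kappa_y=\Lambda(m)h_{\tilde\pi(m)}.\tag{S2.3}$$
For $m\in\mathcal X_0$, take expectations in (S2.1) with $W_m=\kappa_y$. For interior $m$, put
$$\psi(t)=\mathrm E(t+D_g)^{-1},\qquad \tau(m,x)=p(m)\lambda(x)\,\psi\{p(m)+p(x)\}.$$
The ratio $(t+D_g)/(t'+D_g)$ lies between 1 and $t/t'$, so $|\log\psi(t)-\log\psi(t')|\le|\log t-\log t'|$. Hence $\tau$ is log-Hölder in both arguments. By definition, $w(m)=(1-\pi_0)p(m)\psi\{p(m)\}$. Apply (S1.1) with $\Phi=1/\{p(m)+D_g\}$ to the Poisson sums $\tilde N_m$ and $W_m(s)$:
$$\begin{aligned}
v(m)&=(1-\pi_0)\frac{L_m}{|G_1|}\int_{G_1}\tau(m,mz)\,dz,\\
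\mathrm E_m\{\hat w(m)W_m(s)\}&=w(m)\kappa_y(s)+(1-\pi_0)\int\phi_x(s)\tau(m,x)\,dx.
\end{aligned}\tag{S2.4}$$
In both integrals $\tau\approx\tau(m,m)$. By (S2.2), the last term is therefore $\approx v(m)/2$. This proves (S2.3). $\square$

*Proof of (iii).* The functions $\beta$ and $\hat w$ are log-Hölder or zero by their definitions, whether or not $p(m)$ has been added to $D_g$. Averaging gives the same for $w$, for $v$ by (S2.4), and for $N_m=1+\eta m\int_{-1}^1\lambda(m+\eta ms)\,ds$. The other functions listed are sums and quotients of these.

Since $\psi(2t)\ge\psi(t)/2$, (S2.4) also gives $v(m)\ge(N_m-1)w(m)/C$. Thus $1-\tilde\pi=w/\Lambda=O(1/N_m)$. $\square$

*Proof of (iv).* By (S2.2), $\mathrm E_mW_m-\kappa_y\approx(N_m-1)/2$. Cut $H_m$ into $O(N_m)$ intervals, each with expected count at most 1. Their Poisson points make independent contributions to $W_m$, each with $\mathrm EV^2\le C$. Lemma S1.2 gives $\mathrm E_m\|W_m-\mathrm E_mW_m\|\le CN_m^{1/2}$. Hence
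$$\|W_m/N_m-\tfrac12\|=O(\varepsilon)+O_P(N_m^{-1/2}).\tag{S2.5}$$
Integrating (S2.1) now gives the formula for $\ell_m$.

The integral $J_m=\int_{-1}^1W_m$ is a Poisson sum with $t=1$, $u\le C$ and mean $\approx N_m$. Lemma S1.1, applied to $J_m/C$, yields
$$\|N_m/J_m\|_4\le C.\tag{S2.6}$$
The density $d_m$ is a convex combination of the normalized background, which is $\frac12+O(\varepsilon)$, and $W_m/J_m$. Since
$$\|W_m/J_m-\tfrac12\|\le2\,(N_m/J_m)\,\|W_m/N_m-\tfrac12\|,$$
the bound on $d_m$ follows.

Finally, $W_m$ does not depend on $g$ and is linear in $\kappa_y$. So (S2.5) and (S2.6) for the two components of $\kappa_y$ control all $g$ and $y$ at once. $\square$

### S2.2 Many windows

In both (v) and (vi) we have $m_{k+1}>\rho m_k$. So the $F_{m_k}$ are disjoint, and $m_j\notin H_{m_k}$ for $j\ne k$. Let $p_0=\min p$, which Assumption 2 bounds below by a positive constant.

Write $D$ for the total weight including the $K$ adjoined points, and let $\mu=\mathrm E_{\mathbf m}D$. Then
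$$D\ge p_0K,\qquad \mathrm{Var}_{\mathbf m}D\le\mu,\qquad K^2/c\le E_g\le\mu\le E_g+K.$$
Abbreviate $f_{m_k},\ell_{m_k},d_{m_k}$ to $f_k,\ell_k,d_k$. Define $f_k^0,\ell_k^0,d_k^0$ by replacing $D$ with $\mu$ in (S2.1). Then
$$f_k/f_k^0\ \text{ and }\ \ell_k/\ell_k^0\ \text{ lie between }1\text{ and }\mu/D.\tag{S2.7}$$

For $t\in[p_0,2]$, Jensen's inequality and Lemma S1.1 with $j=1$ give $1\le(E_g+t)\psi(t)\le1+C/E_g$. Hence $\psi(t)=e^{O(1/K)}/\mu$. Now $\mathrm E_{\mathbf m}f_k^0$ is obtained from the expression for $\mathrm E_{m_k}f_{m_k}$ in (S2.1) and (S2.4) by replacing $\psi$ with $1/\mu$. So (S2.3) gives
$$\mathrm E_{\mathbf m}f_k^0=e^{O(\varepsilon+1/K)}\Lambda(m_k)h_{\tilde\pi(m_k)}.\tag{S2.8}$$

*Proof of (v).* The sum $\sum_k\ell_k$ is a nonnegative constant plus $(1-\pi_0)T/D$, where
$$T=\sum_{x\in\mathcal X_g}p(x)\Pr\Big\{x(1+\eta S)\in\bigcup_kF_{m_k}\Big\},\qquad S\sim\kappa_y .$$
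This is a Poisson sum with $u\le1$ and $t\ge p_0K$. Chebyshev's inequality gives $T/\mathrm E_{\mathbf m}T=1+O_P(K^{-1/2})$. As in (iv), this holds for all $g$ and $y$ at once.

To control $D$ for all $g$ at once, group the spectra according to $2^j\le\mu<2^{j+1}$. As the cutoff increases, $D$ increases and $D-\mu$ is a martingale. Within a group, Cauchy–Schwarz, Doob's inequality and Lemma S1.1 at the smallest cutoff give $\mathrm E_{\mathbf m}\max(|D-\mu|/D)\le C2^{-j/2}$. Summing over $2^{j+1}>K^2/c$ gives $\max_g|\mu/D-1|=O_P(1/K)$. Therefore
$$\sum_k\ell_k=\{1+O_P(K^{-1/2})\}\sum_k\mathrm E_{\mathbf m}\ell_k^0 .$$
Now integrate (S2.8) and use the continuity of $\Lambda$ from (iii). The error $\varepsilon$ is $O(|m_K-m_1|^\alpha)$ if $K\ge2$, and is $O(K^{-1/2})$ if $K=1$. $\square$

*Proof of (vi).* The claim about $\log\bar\pi$ follows from (iii). For the main claim, we may replace the background term in each $f_k$ and $f_k^0$ by its average over $s$. This leaves $\ell_k$ and $\ell_k^0$ unchanged, and changes the densities by a factor $\approx1$.

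By Bayes' rule, the law of the fragments under $Q$ has density proportional to $\prod_k\ell_k$ with respect to $\mathrm P_{\mathbf m}$. Let $Q_0$ have density proportional to $\prod_k\ell_k^0$, and write $\mathrm E_0$ for its expectation. Each $\ell_k^0$ is a Poisson sum over its own window $H_{m_k}$, so the windows are independent under $Q_0$. By (S1.1), a sample from $Q_0$ is a sample from $\mathrm P_{\mathbf m}$ with at most one point added in each window.

*Step 1: it suffices to work under $Q_0$.* The added points increase $D$ by an amount in $[0,K]$. Using Lemma S1.1 with $j=2K$ and $t\ge p_0K$ for the second bound, we get
$$\mathrm E_0|D/\mu-1|\le\frac{\sqrt\mu+K}\mu\le\frac CK,\qquad \mathrm E_0(\mu/D)^{2K}\le\Big(1+\frac{CK}\mu\Big)^{2K}\le C.\tag{S2.9}$$
By (S2.7), $R=\prod_k(\ell_k/\ell_k^0)$ lies between 1 and $(\mu/D)^K$. Hence $\mathrm E_0R^2\le C$. Also $R\ge\exp(-K|D/\mu-1|)$, so Jensen's inequality gives $\mathrm E_0R\ge e^{-C}$. Since $dQ/dQ_0=R/\mathrm E_0R$, Cauchy–Schwarz gives
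$$Q(A)\le C\,Q_0(A)^{1/2}$$
for every event $A$ determined by the fragments. Thus every $O_P$ bound under $Q_0$ also holds under $Q$.

*Step 2: the bound under $Q_0$.* The functions $d_k^0$ are independent. The weight $\ell_k^0$ cancels the denominator of $d_k^0$, so (S2.8) gives
$$\mathrm E_0d_k^0=\frac{\mathrm E_{\mathbf m}f_k^0}{\mathrm E_{\mathbf m}\ell_k^0}=h_{\tilde\pi(m_k)}+O(\varepsilon+1/K).$$

Let $n_k$ count the fragments in $H_{m_k}$. By (S2.1), $V(d_k^0)\le\frac12+Cn_k/J_{m_k}$. Under $\mathrm P_{\mathbf m}$, the variable $n_k-1$ is Poisson with mean $O(N_{m_k})$, so $\|n_k\|_4\le CN_{m_k}$. The added point raises $n_k$ by at most 1 and cannot lower $J_{m_k}$. Hence (S2.6) and Cauchy–Schwarz give $\mathrm E_0V(d_k^0)^2\le C$. Lemma S1.2 now yields
$$\mathrm E_0\Big\|K^{-1}\sum_kd_k^0-h_{\bar\pi}\Big\|\le C(K^{-1/2}+\varepsilon).$$

Finally, by (S2.7) the ratio of $\sum_kd_k(s)$ to $\sum_kd_k^0(s)$ lies between $D/\mu$ and $\mu/D$ for every $s$. By (S2.9), both of these are $1+O_P(1/K)$ under $Q_0$. This proves the bound under $Q_0$, and Step 1 transfers it to $Q$. $\square$
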